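\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Hm}{{\mathbb H}_m}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Estimation of low rank density matrices:\\
a short proof of the bounds in Schatten norms and other distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be an $m\times m$ density matrix of low rank, observed through noisy
values $Y_j$ of $\tr(\rho X_j)$, where $X_1,\dots,X_n$ are drawn uniformly from an
orthonormal basis of Hermitian matrices. Xia and Koltchinskii proved that the
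density matrix nearest to
$$
\hat Z=\frac{m^2}{n}\sum_{j=1}^n Y_jX_j
$$
is minimax optimal, up to logarithmic factors, in every Schatten norm and in Bures
distance, and that a regularized version is optimal in the same sense in relative
entropy. We give a short proof of all these upper bounds, with explicit constants.
The projection is never computed. Its optimality condition remains true when an
increasing function is applied to the residual, and H\"older's inequality then
controls its error in the operator norm. One exponential moment calculation covers
both Gaussian noise and bounded responses. The proof uses no thresholding formula,
no eigenvalue perturbation inequality, no matrix Bernstein inequality and no
continuity theorem for relative entropy.
\end{abstract}

\section{Introduction}

Write $\Hm$ for the real space of Hermitian $m\times m$ matrices, with inner product
$\langle B,C\rangle=\tr(BC)$ and semidefinite order $\preccurlyeq$. The states of an
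$m$-level quantum system are the density matrices, which form the convex set
$$
\cS_m:=\{S\in\Hm:\ S\succcurlyeq0,\ \tr S=1\}.
$$
Those of rank at most $r$ form the subset $\cS_{r,m}$.

In {\it quantum state tomography}, one measures observables $X_1,\dots,X_n\in\Hm$ on
separate copies of an unknown state $\rho$ and tries to recover $\rho$ from the
outcomes $Y_1,\dots,Y_n$. When the observables are chosen at random, the pairs
$(X_j,Y_j)$ are independent copies of a pair $(X,Y)$ that obeys the {\it trace
regression model}
\begin{equation}\label{model}
\E(Y|X)=\langle\rho,X\rangle .
\end{equation}

Recovery of low rank states from such data was studied by compressed sensing methods
in \cite{GLFBE}, \cite{FGLE} and by entropy penalization in \cite{K11}. Minimax lower
bounds in Schatten norms, Bures distance and relative entropy were found in
\cite{KX}. Xia and Koltchinskii \cite{XK} matched all of them, up to logarithmic
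factors, with the estimator of \cite{K13}, which projects an unbiased estimator onto
$\cS_m$. Their central step is that the Hilbert--Schmidt projection onto $\cS_m$ is
also a nearest point in the operator norm. They prove it by reducing to diagonal
matrices, computing the projection onto a simplex and applying Weyl's inequality.
The rest of their proof draws on two matrix Bernstein inequalities \cite{Tropp},
\cite{K11} and on the relative entropy bound of Audenaert and Eisert \cite{AE}.
Estimators of this type were later studied under the name of projected least squares
\cite{GKKT}, \cite{SKKG}. The shortest treatment of the projection step that we know
comes from that literature (see \cite[Lemma 3.6]{CO}, where the result is credited to
\cite{GKKT}, and \cite[Appendix C]{Zhao}). It starts from the eigenvalue thresholding
formula for the projection \cite{SGS} and locates the threshold by Weyl's inequality.

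The purpose of this note is to prove the upper bounds of \cite{XK} at full strength
without these tools. The main observation is the following. If $P$ is the projection
of $Z$ and $R=Z-P$, then $P$ is supported on the top eigenspace of $R$, which is also
the top eigenspace of $G=\operatorname{sign}(R)|R|^{p-1}$. Hence, for every
$S\in\cS_m$,
$$
\|R\|_p^p=\langle G,Z-P\rangle\leq\langle G,Z-S\rangle\leq\|R\|_p^{p-1}\|Z-S\|_p .
$$
We then obtain a single operator norm bound, valid for all the noise models and with
or without regularization, and deduce every other bound from it directly.

Several of the ideas have a history. That one point can minimize many convex losses
at once is classical for isotonic regression \cite{BB}, where the optimality
condition is likewise combined with monotone functions, and for base polytopes, which
include the simplex \cite{Fuj}, \cite{SU}. Matrix problems with a common solution
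for all unitarily invariant norms are studied in \cite{JL} and \cite{NP}, and we claim
no novelty for the statement of Theorem \ref{th:proj} below. Lemma \ref{lem:rank} is
a known rank argument (cf.\ \cite{GKKT}, \cite[Lemma 3.5]{CO}). Lemma \ref{lem:conc}
uses standard symmetrization and the iteration of Ahlswede and Winter \cite{AW}.
Lemma \ref{lem:KL} is an elementary substitute for the inequality of \cite{AE}; see
\cite{FO} for a related bound in terms of Hellinger distance.

Below, $I$ is the $m\times m$ identity matrix, $|v|$ is the Euclidean norm of
$v\in{\mathbb C}^m$, and $\wedge,\vee$ denote minimum and maximum. Functions of a
Hermitian matrix act on its eigenvalues. Results of \cite{XK} are numbered as in the
arXiv version.

\section{Preliminaries}

\subsection{Distances between density matrices}

For $p\in[1,\infty]$, the Schatten norm $\|B\|_p$ of $B\in\Hm$ is the $\ell_p$-norm of
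its vector of eigenvalues. In particular,
\begin{equation}\label{interp}
\|B\|_p\leq\|B\|_1^{1/p}\|B\|_\infty^{1-1/p}.
\end{equation}
Any $\rho,S\in\cS_m$ satisfy $\|\rho-S\|_\infty\leq1$ and $\|\rho-S\|_1\leq2$. Their
squared Bures distance and, for invertible $S$, their relative entropy are
$$
H^2(S,\rho):=2-2\tr\sqrt{S^{1/2}\rho S^{1/2}},\qquad
K(\rho\|S):=\tr(\rho\log\rho-\rho\log S),
$$
with $0\log0=0$. We quote three textbook inequalities. For $B,C\in\Hm$,
$1/p+1/q=1$ and $\rho,S\in\cS_m$,
\begin{align}
\langle B,C\rangle&\leq\|B\|_q\|C\|_p
 &&\text{(H\"older \cite[Section IV.2]{Bhatia})},\label{holder}\\
\tr e^{B+C}&\leq\tr(e^Be^C)
 &&\text{(Golden--Thompson \cite[Section IX.3]{Bhatia})},\label{GT}\\
H^2(S,\rho)&\leq\|S-\rho\|_1
 &&\text{(Fuchs--van de Graaf \cite{FvdG})}.\label{FG}
\end{align}

\subsection{Sampling from an orthonormal basis}

Fix an orthonormal basis $E_1,\dots,E_{m^2}$ of $\Hm$ and put
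$U:=\max_k\|E_k\|_\infty$. From now on $X$ is uniformly distributed on this basis.
Then $|\langle\rho,X\rangle|\leq U$ for $\rho\in\cS_m$, and
\begin{equation}\label{moments}
\E\langle\rho,X\rangle X=\frac{\rho}{m^2},\qquad
\E\langle\rho,X\rangle^2=\frac{\|\rho\|_2^2}{m^2}\leq\frac1{m^2},\qquad
\E X^2=\frac Im .
\end{equation}
The first two relations are the expansion of $\rho$ in the basis and Parseval's
identity. For the third, note that the $E_k$ are also an orthonormal basis of the
complex space of all $m\times m$ matrices. With $e_i$ the coordinate vectors,
Parseval's identity gives
$\sum_k|E_kv|^2=\sum_{i}\sum_k|\tr(E_kve_i^*)|^2=m|v|^2$.

\subsection{Noise models and minimax lower bounds}

The two models of \cite{XK} are as follows.

\begin{assumption}[Gaussian noise]\label{as:G}
$Y=\langle\rho,X\rangle+\xi$, where $\xi\sim N(0,\sigma_\xi^2)$ is independent of $X$.
In this case put $\tau:=\sigma_\xi\vee Um^{-1/2}$.
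\end{assumption}

\begin{assumption}[Bounded response]\label{as:B}
Relation \eqref{model} holds and $|Y|\leq U$ a.s. In this case put $\tau:=U$.
\end{assumption}

Pauli measurements satisfy Assumption \ref{as:B} with $U=m^{-1/2}$, since each outcome
is an eigenvalue $\pm m^{-1/2}$ of the measured basis element. Apart from
\eqref{model}, all we use about either model is that
\begin{equation}\label{noise}
U^2\leq m\tau^2,\qquad
\E\bigl(\cosh(sY)\,|\,X\bigr)\leq
\exp\Bigl\{\frac{s^2}{2}\bigl(\tau^2+\langle\rho,X\rangle^2\bigr)\Bigr\},
\quad s\in{\mathbb R}.
\end{equation}
Indeed, the conditional expectation equals
$e^{s^2\sigma_\xi^2/2}\cosh(s\langle\rho,X\rangle)$ in the first model and is at most
$\cosh(sU)$ in the second, and $\cosh x\leq e^{x^2/2}$.

For context only, we recall the lower bounds of \cite{KX}. Over $\cS_{r,m}$ they are of
order $r^{1/p}a\wedge a^{1-1/p}\wedge1$ for the Schatten $p$-norm and $ra\wedge1$ for
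$H^2$ and $K$. Here $a=\sigma_\xi m^{3/2}/\sqrt n$ for Gaussian noise, and
$a=Um^{3/2}/\sqrt n$ for Pauli measurements or, under a condition on the traces of the
$E_k$, for bounded responses.

\section{Main Results}

By \eqref{model} and \eqref{moments}, the matrix
$\hat Z:=\frac{m^2}{n}\sum_{j=1}^nY_jX_j$ has mean $\rho$. For $\delta\in[0,1]$ put
$$
\cS_{m,\delta}:=(1-\delta)\cS_m+\delta\frac Im\subset\cS_m,\qquad
\pi_\delta(Z):=\operatorname*{argmin}_{S\in\cS_{m,\delta}}\|Z-S\|_2,\qquad
\check\rho_\delta:=\pi_\delta(\hat Z).
$$
The minimal distance estimator of \cite{XK} is $\check\rho_0$. Positive values of
$\delta$ are needed only for relative entropy. Fix $A\geq1$ and let
$$
\Delta:=\tau m^{3/2}\sqrt{\frac{A\log(2m)}{n}}\ \wedge\ 1 .
$$

\begin{theorem}\label{th:main}
Let Assumption \ref{as:G} or \ref{as:B} hold with $\rho\in\cS_{r,m}$, and let
$0\leq\delta\leq\Delta$. On an event of probability at least $1-(2m)^{-A}$,
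\begin{equation}\label{main:p}
\|\check\rho_\delta-\rho\|_p\leq34\bigl(r^{1/p}\Delta\wedge\Delta^{1-1/p}\bigr)
\quad\text{for all }p\in[1,\infty]
\end{equation}
and
\begin{equation}\label{main:H}
H^2(\check\rho_\delta,\rho)\leq34\,(r\Delta\wedge1).
\end{equation}
\end{theorem}

The only property of the projection that we need is the case $p=\infty$ of the next
theorem, which is proved in Section \ref{sec:proj}.

\begin{theorem}\label{th:proj}
For all $Z\in\Hm$, $\delta\in[0,1]$ and $p\in[1,\infty]$,
$$
\|Z-\pi_\delta(Z)\|_p=\min_{S\in\cS_{m,\delta}}\|Z-S\|_p .
$$
\end{theorem}

Every $\rho\in\cS_m$ is within $\delta$ of $(1-\delta)\rho+\delta I/m\in\cS_{m,\delta}$
in the operator norm. So Theorem \ref{th:proj} and the triangle inequality give
\begin{equation}\label{double}
\|\pi_\delta(Z)-\rho\|_\infty\leq\|\pi_\delta(Z)-Z\|_\infty+\|Z-\rho\|_\infty
\leq2\|Z-\rho\|_\infty+\delta .
\end{equation}
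Two lemmas complete the argument. The first passes from the operator norm to the other
Schatten norms, and the second bounds $\|\hat Z-\rho\|_\infty$.

\begin{lemma}\label{lem:rank}
If $\rho\in\cS_{r,m}$, $S\in\cS_m$ and $\|\rho-S\|_\infty\leq\eta$, then
$$
\|\rho-S\|_p\leq2^{1/p}\bigl(r^{1/p}\eta\wedge\eta^{1-1/p}\bigr),\qquad p\in[1,\infty].
$$
\end{lemma}

\begin{proof}
A subspace on which $\rho-S$ is positive definite meets $\ker\rho$ only at $0$, so
$\rho-S$ has at most $r$ positive eigenvalues. As $\tr(\rho-S)=0$, their sum is
$\frac12\|\rho-S\|_1$. Thus $\|\rho-S\|_1\leq2(r\eta\wedge1)$, and \eqref{interp}
gives the claim.
\end{proof}

\begin{lemma}\label{lem:conc}
If Assumption \ref{as:G} or \ref{as:B} holds and $\Delta<1$, then
${\mathbb P}\{\|\hat Z-\rho\|_\infty>8\Delta\}\leq(2m)^{-A}$.
\end{lemma}

\begin{proof}
Put $\ell:=A\log(2m)=n\Delta^2/(m^3\tau^2)$, $\theta:=\Delta/(m\tau^2)$ and
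$B:=\theta^2(\tau^2+\langle\rho,X\rangle^2)X^2\succcurlyeq0$. From $U^2\leq m\tau^2$
and \eqref{moments},
$$
\|B\|_\infty\leq\theta^2(\tau^2+U^2)U^2\leq2\Delta^2\leq2,\qquad
\E B\preccurlyeq\theta^2\Bigl(\frac{\tau^2}{m}+\frac{U^2}{m^2}\Bigr)I
\preccurlyeq\frac{2\ell}{n}I .
$$
Given $X$, apply \eqref{noise} with $s$ equal to each eigenvalue of $\theta X$. Since
$e^{x/2}\leq1+x$ on $[0,2]$,
$$
\E\cosh(\theta YX)\preccurlyeq\E e^{B/2}\preccurlyeq I+\E B\preccurlyeq e^{2\ell/n}I .
$$

Let $W_j:=\theta Y_jX_j$ and $M_k:=\sum_{j\leq k}\eps_jW_j$, where the $\eps_j$ are
uniform random signs, independent of each other and of everything else. By \eqref{GT},
$$
\E\tr e^{M_k}\leq\tr\bigl(\E e^{M_{k-1}}\;\E\cosh(\theta YX)\bigr)
\leq e^{2\ell/n}\,\E\tr e^{M_{k-1}} .
$$
As $M_0=0$ and $M_n$ has a symmetric law, it follows that
$\E e^{\|M_n\|_\infty}\leq\E\tr(e^{M_n}+e^{-M_n})\leq2me^{2\ell}$.

Finally, $\frac{\ell}{\Delta}(\hat Z-\rho)=\sum_j(W_j-\E W_j)$. Let $(W_j')$ be an
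independent copy of $(W_j)$. Jensen's inequality and the symmetry of $W_j-W_j'$ give
the first inequality below, and convexity of $e^{\|\cdot\|_\infty}$ gives the second:
$$
\E\exp\Bigl\{\frac{\ell}{2\Delta}\|\hat Z-\rho\|_\infty\Bigr\}
\leq\E\exp\Bigl\|\frac12\sum_{j=1}^n\eps_j(W_j-W_j')\Bigr\|_\infty
\leq\E e^{\|M_n\|_\infty}\leq2me^{2\ell}.
$$
By Markov's inequality, the probability in question is at most
$2me^{-2\ell}=(2m)^{1-2A}\leq(2m)^{-A}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
With probability at least $1-(2m)^{-A}$,
\begin{equation}\label{event}
\|\check\rho_\delta-\rho\|_\infty\leq17\Delta .
\end{equation}
This is trivial if $\Delta=1$, and follows from \eqref{double} and Lemma \ref{lem:conc}
otherwise. On this event, Lemma \ref{lem:rank} gives \eqref{main:p}. The case $p=1$ and
\eqref{FG} give \eqref{main:H}.
\end{proof}

The same event also controls the relative entropy.

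\begin{theorem}\label{th:KL}
In the setting of Theorem \ref{th:main}, let $\delta>0$. On the event \eqref{event}, and
so with probability at least $1-(2m)^{-A}$,
$$
K(\rho\|\check\rho_\delta)\leq34\,(r\Delta\wedge1)
\log\Bigl(1+\frac{17m\Delta}{\delta}\Bigr).
$$
\end{theorem}

\begin{lemma}\label{lem:KL}
Let $\rho\in\cS_{r,m}$ and $S\in\cS_m$ satisfy $\|\rho-S\|_\infty\leq\eta$ and
$S\succcurlyeq\beta I$, where $\beta>0$. With $L:=\log(1+\eta/\beta)$,
$$
K(\rho\|S)\leq L\wedge r\eta(1+L).
$$
\end{lemma}

\begin{proof}
Let $\rho=\sum_i\lambda_i\phi_i\phi_i^*$ be a spectral decomposition with at most $r$
terms and all $\lambda_i>0$. Put $T:=S+\eta I\succcurlyeq\rho$. The matrix
$\lambda_iT^{-1/2}\phi_i\phi_i^*T^{-1/2}$ has rank one and is dominated by $I$, so its
trace is at most $1$:
\begin{equation}\label{resolvent}
\lambda_i\,\phi_i^*T^{-1}\phi_i\leq1 .
\end{equation}
Together with $\log(\lambda_iT^{-1})\preccurlyeq\lambda_iT^{-1}-I$, this gives
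$\log\lambda_i\leq\phi_i^*(\log T)\phi_i$. Hence
$$
K(\rho\|S)\leq\sum_i\lambda_i\,\phi_i^*N\phi_i,\qquad
N:=\log T-\log S=\log(I+\eta S^{-1}).
$$
Since $N\preccurlyeq LI$, the sum is at most $L$. Moreover, $N$ and $T$ are functions of
$S$, and $\log(1+x)\leq x$ gives $TN=SN+\eta N\preccurlyeq\eta(1+L)I$. Thus
$N\preccurlyeq\eta(1+L)T^{-1}$, and by \eqref{resolvent} each term of the sum is at most
$\eta(1+L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:KL}]
Use Lemma \ref{lem:KL} with $S=\check\rho_\delta$, $\eta=17\Delta$ and $\beta=\delta/m$.
Since $\delta\leq\Delta$, we have $L\geq\log18>1$, and so $1+L\leq2L$.
\end{proof}

\begin{remark}
Theorems \ref{th:main} and \ref{th:KL} contain Theorems 4--6 and 9--11 of \cite{XK},
with any constant greater than $34$. The Gaussian, bounded and Pauli cases correspond to
$\tau=\sigma_\xi\vee Um^{-1/2}$, $\tau=U$ and $\tau=m^{-1/2}$. The minimum with $1$ in the
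Schatten bounds of \cite{XK} is implied by $\Delta\leq1$. The condition on $\delta$ there
is $\delta\leq\Delta$ with $A=1$, which implies ours. The parameter
$\lambda=m(r\Delta\wedge1)/\delta$ inside the logarithm there is at least
$m\Delta/\delta$. As for the deterministic results, Theorem 7 of \cite{XK} is
Theorem \ref{th:proj} with $\delta=0$ and $p=\infty$. Their Theorem 8 follows from
\eqref{double} and Lemma \ref{lem:rank}, with $2^{1/p+1}$ in place of $2^{3/p+1}$.
\end{remark}

\begin{remark}
The Bures bound in Theorem 6 of \cite{XK} is displayed without the factor
$\sqrt{A\log(2m)}$, although it is deduced from their Theorem 5, which has this factor.
We read this as a misprint, since the bound is false as displayed. Letting $A\to\infty$
would make it hold almost surely. But for every $n$, with positive probability all $X_j$
equal $I/\sqrt m$. Then $\check\rho_0=I/m$, and $H^2(\check\rho_0,\rho)=2-2/\sqrt m$ for
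$\rho$ of rank one.
\end{remark}

\section{Proof of Theorem \ref{th:proj}}\label{sec:proj}

\begin{proof}
Put $P:=\pi_\delta(Z)$ and $R:=Z-P$. For $S\in\cS_{m,\delta}$, the function
$t\mapsto\|R-t(S-P)\|_2^2$ on $[0,1]$ is smallest at $t=0$, so
$\langle R,S-P\rangle\leq0$. That is, $P$ maximizes $\langle R,\cdot\rangle$ over
$\cS_{m,\delta}$.

Let $1<p<\infty$ and $G:=g(R)$, where $g(x):=\operatorname{sign}(x)|x|^{p-1}$. For
$S\in\cS_m$, written in an eigenbasis of $R$, the number $\langle R,S\rangle$ is the
average of the eigenvalues of $R$ with weights $S_{ii}$. It is maximal exactly when all
the weight lies on the largest eigenvalue. Since $g$ is strictly increasing, this
condition is the same for $G$ as for $R$. So $\langle R,\cdot\rangle$ and
$\langle G,\cdot\rangle$ have the same maximizers over $\cS_m$, and hence also over
$\cS_{m,\delta}=(1-\delta)\cS_m+\delta I/m$. By this and \eqref{holder}, every
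$S\in\cS_{m,\delta}$ satisfies
$$
\|R\|_p^p=\langle G,Z-P\rangle\leq\langle G,Z-S\rangle
\leq\|G\|_q\|Z-S\|_p=\|R\|_p^{p-1}\|Z-S\|_p .
$$
Thus $\|R\|_p\leq\|Z-S\|_p$. Letting $p\to1$ and $p\to\infty$ gives the remaining cases.
\end{proof}

\section{Comments on the relation to earlier proofs}

The thresholding argument mentioned in the introduction has three steps. One first shows
that $\pi_0(Z)=(Z-tI)_+$, where $t$ solves $\tr(Z-tI)_+=1$; this takes a reduction to
diagonal matrices and the solution of a quadratic program on the simplex. Weyl's
inequality and the monotonicity of this trace in $t$ then give
$|t|\leq\|Z-\rho\|_\infty$. (The bound is needed on both sides here, since $\hat Z$ need
not have unit trace.) Lastly, one bounds the eigenvalues of $Z$ that fall below $t$. The
last two steps are short once the formula is granted. Section \ref{sec:proj} needs none
of the three and starts from the definition of the projection. The formula remains the
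way to compute the estimator, but it plays no part in the analysis.

The other simplifications are relative to \cite{XK}, which has the only proof of the full
set of bounds that we know. There, $\pi_\delta$ is treated by a separate rescaling lemma,
whereas Theorem \ref{th:proj} covers all $\delta$ at once. The Gaussian case is split
there into a design term and a noise term. The noise term requires a Bernstein inequality
with Orlicz norms, and each of the three applications of a Bernstein inequality is
followed by an argument that discards its second term. Lemma \ref{lem:conc} replaces all
of this, because in the only nontrivial range, $\Delta<1$, the exponent $B$ is bounded.
Finally, the theorem of \cite{AE} is replaced by Lemma \ref{lem:KL}, whose only analytic
input is the scalar inequality $\log x\leq x-1$.

\end{document}
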